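\documentclass[10pt,twocolumn,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Gam}{{\rm Gamma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tod}{\overset{d}{\to}}

\begin{document}

\title{An Elementary Analysis of the Multiple-Antenna Sphericity Detector with Gaussian Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sphericity statistic of a receiver with $n$ antennas and $m\ge n$ independent, identically distributed, zero-mean complex Gaussian observations. Morales-Jimenez, Louie, McKay and Chen obtained its moments of positive integer order $p<n(m-n+1)$ by integrating the eigenvalue density of a correlated Wishart matrix. We first give a short, self-contained proof of their theorem for every positive definite covariance. It consists of Gram--Schmidt orthogonalization, a shift of shape in the scalar gamma density, and the multinomial theorem. No matrix density, Jacobian or transform is needed. We then obtain their Gaussian limit under the noise-only hypothesis, for $n/m\to\bar c\in(0,1)$, from the central limit theorem for independent summands. The limit holds when the centering is evaluated at $n/m$, and we show that it may be evaluated at $\bar c$ if and only if $n/m-\bar c=o(1/n)$.
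\end{abstract}

\section{Introduction}

A secondary user in a cognitive radio network must decide, from the samples at its antennas, whether any primary user is transmitting. Suppose that the channel and the noise power are unknown, and that there are at least as many primary signals as receive antennas. The generalized likelihood ratio test is then Mauchly's sphericity test \cite{Mauchly}. Its statistic $W$ is the arithmetic mean of the sample eigenvalues divided by their geometric mean.

The distribution of $W$ is usually studied through its moments. For general covariance, series in zonal polynomials were given in \cite{Pillai,Khatri} (see also \cite[Sec. 8.3]{Muirhead}), while the noise-only moments were derived for spectrum sensing in \cite{Wei}. Morales-Jimenez, Louie, McKay and Chen \cite[Thm. 1]{MLMC} found a finite sum for the positive integer moments when signals are present. This is the main theorem of \cite{MLMC}, on which its approximations and design rules are built. The proof there starts from the joint eigenvalue density of a correlated complex Wishart matrix \cite{James}, whose determinantal form requires an integral over the unitary group. It then integrates a product of two determinants, cancels a Vandermonde factor, and differentiates $p$ times in an auxiliary parameter.

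The shortest alternative known to us avoids the eigenvalues. It absorbs the power of the determinant into the Wishart density, which changes the degrees of freedom. This device is classical \cite{Muirhead,Wei}, and is used for a related test in \cite[Sec. 14.4]{Zhao}. To reach the theorem in this way, however, one needs the Wishart density, the multivariate gamma integral at a non-integer parameter, and the law of the trace under the modified density.

In this paper, we prove the whole theorem without any of these three results. We orthogonalize the rows of the data matrix first, so that the power of the determinant is absorbed by \emph{scalar} gamma densities. The energy of each row is then a gamma variable with the same shape $m-p/n$, and the formula of \cite{MLMC} is a multinomial expansion. The complete proof occupies Appendices \ref{app:lemma} and \ref{app:moments}.

We claim no novelty for the ingredients. The orthogonalization is Bartlett's decomposition \cite{Bartlett,Kshirsagar} (see \cite{Goodman} for the complex determinant), and we prove the part of it that we use. A closely related idea is the splitting of the sphericity statistic into a test of independence and a test of equal variances, as in \cite{Gleser}. Our contribution is the direct passage from the decomposition to the moment formulas.

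The same decomposition gives the second theorem of \cite{MLMC}, a Gaussian limit under the noise-only hypothesis for $n/m\to\bar c\in(0,1)$. In \cite{MLMC} this limit is derived from expansions of the Barnes $G$-function and of all cumulants. Limits for $\ln W$ had been obtained in \cite{JiangYang}, for real data, from asymptotics of the multivariate gamma function, and in \cite{WangYao}, for real and complex data, from the central limit theorem (CLT) for linear spectral statistics. We use only Taylor's formula and Lyapunov's CLT. Here we follow \cite{Cai} in applying Bartlett's decomposition to the log-determinant, and \cite{WangYao} in linearizing the logarithm of the trace. The argument shows that the centering stated in \cite[Thm. 2]{MLMC} needs a rate condition, which is automatic when $n/m$ is fixed. It also covers the presence of signals, provided that the population eigenvalues, divided by their mean, are bounded and have a convergent mean square.

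\section{Problem Statement}

Let $m\ge n$, and let the columns of the $n\times m$ data matrix $\bX$ be independent and identically distributed (IID) as $\mathcal{CN}(\mathbf{0},\bR)$. The covariance $\bR$ is deterministic and positive definite, with eigenvalues $y_1,\ldots,y_n$ that need not be distinct. The two hypotheses are
\begin{align}
\mathcal{H}_0:&\quad \bR=N_0\bI_n, \notag\\
\mathcal{H}_1:&\quad \bR=\bH\bH^\dagger+N_0\bI_n, \notag
\end{align}
where $N_0>0$ is the noise power and $\bH$ is the channel matrix. We make no assumption on the rank of $\bH$. The detector declares $\mathcal{H}_1$ when
\begin{align}\label{eq:W}
W=\frac{\frac1n\Tr(\bX\bX^\dagger)}{\det(\bX\bX^\dagger)^{1/n}}
\end{align}
exceeds a threshold $\eta$. We write $W_0$ and $W_1$ for $W$ under $\mathcal{H}_0$ and $\mathcal{H}_1$. The false alarm and detection probabilities are ${\rm P}_{\rm FA}(\eta)=\Pr(W_0>\eta)$ and ${\rm P}_{\rm D}(\eta)=\Pr(W_1>\eta)$.

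\subsection{Gamma and Gaussian Variables}

For a shape $a>0$, let $\Gam(a)$ be the law with density $g_a(x)=x^{a-1}e^{-x}/\Gamma(a)$ on $x>0$, and let $\Gam(0)$ be the point mass at zero. By inspection,
\begin{align}\label{eq:shift}
x^r g_a(x)=\frac{\Gamma(a+r)}{\Gamma(a)}\,g_{a+r}(x),\qquad a>0,\ r>-a .
\end{align}
In particular, the $r$th moment of $\Gam(a)$ is $\Gamma(a+r)/\Gamma(a)$.

We use two further textbook facts. First, shapes add when independent gamma variables are added. Second, a standard complex Gaussian vector has IID $\mathcal{CN}(0,1)$ coordinates in any fixed orthonormal basis, and their squared moduli are $\Gam(1)$.

\section{Moments of $W_0$ and $W_1$: Non-Asymptotic Analysis}

In this section, $n$ and $m$ are fixed. We first express $W$ through independent scalar variables, and then compute its moments.

\subsection{Scalar Representation}

\begin{lemma}\label{lem:rep}
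For $i=1,\ldots,n$, let $a_i=m-i+1$, and let $A_i\sim\Gam(a_i)$ and $B_i\sim\Gam(i-1)$, with all $2n$ variables independent. Then $W$ has the same distribution as
\begin{align}\label{eq:rep}
\frac{\frac1n\sum_{i=1}^n y_i(A_i+B_i)}{\prod_{i=1}^n (y_iA_i)^{1/n}} .
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemma}.
\end{proof}

Here $B_i$ is the normalized energy of the $i$th row that lies in the span of the earlier rows, and $A_i$ is the remainder. Both parts enter the trace, but only $A_i$ enters the determinant.

\subsection{Exact Moments}

\begin{theorem}[{\cite[Thm. 1]{MLMC}}]\label{thm:moments}
For every positive integer $p<n(m-n+1)$,
\begin{align}
\E[W_0^p]&=\frac{\Gamma(mn)}{n^p\,\Gamma(mn-p)}\prod_{j=0}^{n-1}\frac{\Gamma\left(m-n+1-\frac pn+j\right)}{\Gamma(m-n+1+j)},\label{eq:m0}\\
\E[W_1^p]&=\frac{p!\prod_{i=1}^n y_i^{-p/n}}{n^p}\prod_{j=0}^{n-1}\frac{\Gamma\left(m-n+1-\frac pn+j\right)}{\Gamma(m-n+1+j)}\notag\\
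&\quad\times\sum_{k_1+\cdots+k_n=p}\ \prod_{i=1}^n\frac{\Gamma\left(m-\frac pn+k_i\right)y_i^{k_i}}{k_i!\,\Gamma\left(m-\frac pn\right)},\label{eq:m1}
\end{align}
where the sum runs over nonnegative integers $k_1,\ldots,k_n$. More generally, the right side of (\ref{eq:m1}) equals $\E[W^p]$ for every positive definite $\bR$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:moments}.
\end{proof}

\emph{Range of $p$:} The condition $p<n(m-n+1)$ says that the smallest shape $a_n$ stays positive when it is lowered by $p/n$. For $n\ge2$ it cannot be relaxed. Indeed, (\ref{eq:rep}) is at least a positive constant times $B_n\prod_iA_i^{-1/n}$. These factors are independent and almost surely positive, and $\E[A_n^{-p/n}]=\infty$ when $p/n\ge a_n$.

\begin{remark}[Comparison with the matrix arguments]
Lemma \ref{lem:rep} is only the first step of a standard derivation of the Wishart density. That derivation goes on to find the joint density of the whole triangular factor, and to compute the Jacobian of the map from this factor to $\bX\bX^\dagger$. The multivariate gamma integral is then evaluated by changing back to the triangular factor, and the law of the trace is identified by its Laplace transform. The scalar identity (\ref{eq:shift}) replaces all of these later steps. Moreover, we never divide by differences of eigenvalues, so repeated $y_i$ need no limiting argument.
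\end{remark}

\section{Asymptotic Analysis}

We now let $n\to\infty$ with $c=n/m\to\bar c\in(0,1)$, and write $\tod$ for convergence in distribution. Define
\begin{align}
\mu(c)&=e\,(1-c)^{\frac{1-c}{c}},\qquad \bar\mu=\mu(\bar c),\notag\\
\bar\sigma^2&=\bar\mu^2\left(\ln\frac1{1-\bar c}-\bar c\right).\notag
\end{align}
The results of this section follow directly from Lemma \ref{lem:rep}, without the use of Theorem \ref{thm:moments}.

\subsection{Gaussian Convergence of $W_0$}

\begin{theorem}\label{thm:clt}
As $n\to\infty$ with $c\to\bar c\in(0,1)$,
\begin{align}\label{eq:clt0}
n\left(W_0-\mu(c)\right)\tod\mathcal{N}(0,\bar\sigma^2).
\end{align}
Furthermore,
\begin{align}\label{eq:cltbar}
n\left(W_0-\bar\mu\right)\tod\mathcal{N}(0,\bar\sigma^2)
\end{align}
holds if and only if $n(c-\bar c)\to0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

The limit (\ref{eq:clt0}) is equivalent to the complex Gaussian case of \cite[Thm. 2.1]{WangYao}.

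\begin{remark}[The centering]
In \cite[Thm. 2]{MLMC}, (\ref{eq:cltbar}) is stated under the sole assumption $c\to\bar c$. It is correct for a fixed ratio, which is how it is used there, but not for every such sequence. For example, $m=2n+1$ gives $\bar c=\frac12$ and $n(c-\bar c)\to-\frac14$. By (\ref{eq:muprime}) below, the Gaussian limit of $n(W_0-\bar\mu)$ then has mean $-\frac e2\left(\ln2-\frac12\right)\ne0$. Theorem \ref{thm:clt} thus proves the statement of \cite{MLMC} in every case in which it is true.
\end{remark}

\subsection{Gaussian Convergence of $W_1$}

Unequal eigenvalues require no change in the argument. Let $\bR$ depend on $n$, and put
\begin{align}
\bar y=\frac1n\sum_{i=1}^n y_i,\qquad \theta=\bar y\prod_{i=1}^n y_i^{-1/n}.\notag
\end{align}

\begin{proposition}\label{prop:clt}
Let $n\to\infty$ with $c\to\bar c\in(0,1)$. Suppose that $\max_i y_i/\bar y$ stays bounded and that $\frac1n\sum_i(y_i/\bar y)^2\to\rho$. Then
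\begin{align}\label{eq:clt1}
n\left(\frac{W}{\theta\,\mu(c)}-1\right)\tod\mathcal{N}(0,v),
\end{align}
where $v=\ln\frac1{1-\bar c}+(\rho-2)\bar c>0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

The centering and variance in (\ref{eq:clt1}) agree with the leading terms of the first two cumulants of $W_1$ in \cite[Prop. 3]{MLMC}, where the approach of $W_1$ to a Gaussian is an empirical observation.

\section{Threshold Design}

Let $\Phi$ be the standard Gaussian distribution function, and fix a target false alarm probability $\alpha_0\in(0,1)$. By (\ref{eq:clt0}), the threshold
\begin{align}
\eta_0=\mu(c)+\frac{\bar\sigma}{n}\,\Phi^{-1}(1-\alpha_0)\notag
\end{align}
gives ${\rm P}_{\rm FA}(\eta_0)\to\alpha_0$ whenever $n\to\infty$ with $c\to\bar c\in(0,1)$. This is the Gaussian rule of \cite[Sec. V]{MLMC}, centered at the actual ratio $n/m$. Under the assumptions of Proposition \ref{prop:clt}, we also have
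\begin{align}
{\rm P}_{\rm D}(\eta)=\Phi\left(\frac{n}{\sqrt v}\left(1-\frac{\eta}{\theta\,\mu(c)}\right)\right)+o(1).\notag
\end{align}
The error is uniform in $\eta$, because distribution functions that converge to a continuous distribution function do so uniformly.

\section{Conclusion}

For complex Gaussian data, the exact moments of the sphericity statistic have been derived from one orthogonalization and the scalar gamma density. The same orthogonalization gives the Gaussian limit under $\mathcal{H}_0$ for $n/m\to\bar c\in(0,1)$, and identifies exactly when the limiting ratio may be used in the centering. Neither proof requires the density of the sample covariance matrix or of its eigenvalues.

\appendices

\section{Proof of Lemma \ref{lem:rep}}\label{app:lemma}

Multiplying $\bX$ on the left by a unitary matrix does not change $W$, so we may take $\bR$ to be diagonal. The rows of $\bX$ are then $\sqrt{y_i}\,\bz_i$, where $\bz_1,\ldots,\bz_n$ are independent standard Gaussian vectors in $\mathbb{C}^m$.

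Split $\bz_i$ into its projection on $V_i={\rm span}(\bz_1,\ldots,\bz_{i-1})$ and an orthogonal residual. Let $B_i$ and $A_i$ be their respective squared lengths. Then
\begin{align}
\Tr(\bX\bX^\dagger)=\sum_{i=1}^n y_i(A_i+B_i),\quad
\det(\bX\bX^\dagger)=\prod_{i=1}^n y_iA_i.\notag
\end{align}
The first identity is Pythagoras' theorem. For the second, replacing each $\bz_i$ by its residual multiplies $\bX$ on the left by a triangular matrix with unit diagonal, and makes the rows orthogonal.

Now condition on $\bz_1,\ldots,\bz_{i-1}$. The subspace $V_i$ is then fixed, and almost surely has dimension $i-1$. Extend an orthonormal basis of $V_i$ to one of $\mathbb{C}^m$. In this basis, $B_i$ is the sum of the squared moduli of the first $i-1$ coordinates of $\bz_i$, and $A_i$ is the sum for the other $a_i$. Hence $B_i$ and $A_i$ are conditionally independent, with laws $\Gam(i-1)$ and $\Gam(a_i)$. These laws do not depend on $\bz_1,\ldots,\bz_{i-1}$, which determine all earlier pairs. The $2n$ variables are therefore independent. \hfill$\square$

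\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}

Put $s=p/n$, so that $s<m-n+1\le a_i$ for every $i$. By Lemma \ref{lem:rep},
\begin{align}
\E[W^p]=\frac1{n^p}\,\E\left[\Big(\sum_{i=1}^n y_i(A_i+B_i)\Big)^{p}\prod_{i=1}^n(y_iA_i)^{-s}\right].\notag
\end{align}
This is the integral of a nonnegative function against a product of gamma laws. By (\ref{eq:shift}), the factor $A_i^{-s}$ turns the density of $A_i$ into $\Gamma(a_i-s)/\Gamma(a_i)$ times the $\Gam(a_i-s)$ density. Under the new product law, $A_i+B_i$ has shape $(a_i-s)+(i-1)=m-s$ for every $i$. Thus
\begin{align}\label{eq:key}
\E[W^p]=\frac1{n^p}\left(\prod_{i=1}^n\frac{\Gamma(a_i-s)}{y_i^{s}\,\Gamma(a_i)}\right)\E\left[\Big(\sum_{i=1}^n y_iG_i\Big)^{p}\right],
\end{align}
where $G_1,\ldots,G_n$ are IID $\Gam(m-s)$. The $a_i$ are the numbers $m-n+1+j$ for $0\le j\le n-1$.

By the multinomial theorem and independence, the last expectation equals
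\begin{align}
p!\sum_{k_1+\cdots+k_n=p}\ \prod_{i=1}^n\frac{y_i^{k_i}}{k_i!}\,\frac{\Gamma(m-s+k_i)}{\Gamma(m-s)},\notag
\end{align}
which proves (\ref{eq:m1}). Under $\mathcal{H}_0$, every $y_i$ equals $N_0$. Since $\sum_iG_i\sim\Gam(mn-p)$, the same expectation is then $N_0^p\,\Gamma(mn)/\Gamma(mn-p)$, which proves (\ref{eq:m0}). \hfill$\square$

\section{Proof of Theorem \ref{thm:clt} and Proposition \ref{prop:clt}}\label{app:clt}

We use the following case of Lyapunov's CLT \cite[Thm. 27.3]{Billingsley}. Let $\xi_j$ be IID $\Gam(1)$. For each $n$, let $t_j$ be finitely many real weights, with $\sum_jt_j^2\to v>0$ and $\sum_j|t_j|^3\to0$. Then $\sum_jt_j(\xi_j-1)\tod\mathcal{N}(0,v)$. We write $o_P(1)$ for terms that tend to zero in probability.

We begin with Proposition \ref{prop:clt}. Since $W$ and $\theta$ are invariant under scaling of $\bR$, we may assume $\bar y=1$. The $y_i$ are then bounded, and $1/a_i=O(1/n)$ uniformly in $i$ because $\bar c<1$. We identify $W$ with (\ref{eq:rep}), taking
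\begin{align}
A_i=\sum_{\ell=1}^{a_i}\xi_{i\ell},\qquad B_i=\sum_{\ell=a_i+1}^{m}\xi_{i\ell},\notag
\end{align}
where the $\xi_{i\ell}$ are IID $\Gam(1)$. Define
\begin{align}
U=\frac1m\sum_{i=1}^n y_i(A_i+B_i-m),\qquad \delta_i=\frac{A_i}{a_i}-1.\notag
\end{align}
Taking the logarithm of (\ref{eq:rep}) gives
\begin{align}\label{eq:log}
n\ln\frac W\theta=n\ln\Big(1+\frac Un\Big)-\sum_i\ln(1+\delta_i)-\sum_i\ln\frac{a_i}m .
\end{align}

\emph{Linearization:} Since $\E[U^2]=\sum_iy_i^2/m=O(1)$, the first term on the right is $U+o_P(1)$. For the second term, the gamma moments give
\begin{align}
\E[\delta_i^2]=\frac1{a_i},\qquad \E[\delta_i^4]=\frac3{a_i^2}+\frac6{a_i^3}=O(n^{-2}).\notag
\end{align}
Hence $\sum_i\delta_i^2$ has variance $O(1/n)$, and $\E\sum_i|\delta_i|^3=O(n^{-1/2})$ by H\"older's inequality. In particular, $\max_i|\delta_i|\le\frac12$ with probability tending to one. Since $|\ln(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le\frac12$,
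\begin{align}\label{eq:lin}
\sum_i\ln(1+\delta_i)=\sum_i\delta_i-\sum_i\frac1{2a_i}+o_P(1).
\end{align}

\emph{Centering:} By Taylor's formula, $\int_{a-1}^a\ln\frac xm\,{\rm d}x=\ln\frac am-\frac1{2a}+O(a^{-2})$. Summing over $a=m-n+1,\ldots,m$ yields
\begin{align}\label{eq:center}
\sum_i\Big(\frac1{2a_i}-\ln\frac{a_i}m\Big)&=-m\int_{1-c}^1\ln x\,{\rm d}x+O(1/n)\notag\\
&=n\ln\mu(c)+O(1/n).
\end{align}

\emph{Convergence:} Combining (\ref{eq:log})--(\ref{eq:center}), we obtain
\begin{align}
T\triangleq n\ln\frac{W}{\theta\,\mu(c)}&=U-\sum_i\delta_i+o_P(1)\notag\\
&=\sum_{i=1}^n\sum_{\ell=1}^m t_{i\ell}(\xi_{i\ell}-1)+o_P(1),\notag
\end{align}
where $t_{i\ell}=y_i/m-1/a_i$ for $\ell\le a_i$, and $t_{i\ell}=y_i/m$ otherwise. These $nm$ weights are uniformly $O(1/n)$, so $\sum_{i,\ell}|t_{i\ell}|^3\to0$. Also,
\begin{align}
\sum_{i,\ell}t_{i\ell}^2=\sum_{i=1}^n\left(\frac{y_i^2-2y_i}{m}+\frac1{a_i}\right)\to(\rho-2)\bar c+\ln\frac1{1-\bar c}.\notag
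\end{align}
This limit is $v$. It is positive because $\rho\ge1$ and $-\ln(1-\bar c)>\bar c$. Lyapunov's CLT now gives $T\tod\mathcal{N}(0,v)$. The left side of (\ref{eq:clt1}) is $n(e^{T/n}-1)=T+o_P(1)$, which proves Proposition \ref{prop:clt}.

Under $\mathcal{H}_0$ we have $\theta=\rho=1$. Multiplying (\ref{eq:clt1}) by $\mu(c)\to\bar\mu$ then gives (\ref{eq:clt0}). The left sides of (\ref{eq:cltbar}) and (\ref{eq:clt0}) differ by the deterministic quantity $n(\mu(c)-\bar\mu)$, so (\ref{eq:cltbar}) holds exactly when this quantity tends to zero. Since
\begin{align}\label{eq:muprime}
\mu'(\bar c)=\frac{\bar\mu}{\bar c^{\,2}}\left(\ln\frac1{1-\bar c}-\bar c\right)>0,
\end{align}
this is equivalent to $n(c-\bar c)\to0$. \hfill$\square$

\end{document}
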